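# Two Versions, One Mistake?

Claude

*Autonomous unpublished manuscript*

## What Measurement Error Corrections Identify When Errors Are Positively Correlated

**Abstract**

Nonparametric corrections for measurement error require independent errors across proxies, but successive versions of a dataset share their mistakes. We replace independence with positive correlation and determine what survives. Let $S$ be the mean of the outcome given the true regressor. The independence-based value of $\mathbb E[\phi(S)]$ is always a lower bound if and only if $\phi$ is *operator convex*. Hence the standardized effect and the Theil index are never overstated, while the mean absolute deviation can be overstated by any factor. Up to boundary cases, a one-parameter family of inequalities describes every true distribution compatible with a corrected one. When errors come from a shared factor, four proxies, and no fewer, extend the guarantee to all convex functions.

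## 1 Introduction

Many regressors in economics are produced by models, and those models are revised. Araujo and Possebom (2025), henceforth AP, treat versions 3 and 4 of the FAO-GAEZ productivity data as two proxies for one latent variable. They argue that the two errors are positively correlated, and they use covariances to bound the effect of a one-standard-deviation increase in productivity.

With independent errors, the methods of Hu (2008) and related papers deliver far more: the whole distribution of the latent variable's contribution to the outcome. We ask what these methods reveal when errors are positively correlated instead. In a linear model, the correction removes part of the attenuation and remains conservative. One would therefore expect the true distribution always to be a mean-preserving spread of the corrected one. We show that this is false, and we find the exact replacement.

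First, we derive a family of lower bounds from instrumental variable regressions that use the new proxy to instrument the old one. Their validity requires no completeness condition, no functional form and no assumption that either proxy is unbiased.

Second, we prove a converse. Any two compactly supported distributions that satisfy these inequalities strictly, with nested supports, are the corrected and true distributions of some data-generating process. It follows that the correction is conservative exactly for operator convex functions. If the range of the effect is unrestricted, these functions are the convex quadratics. In that case AP's parameter is the only measure of dispersion of the form $\mathbb E[\phi(S)]$ that survives.

Third, we show how to learn more. Additional proxies do not help under pairwise positive correlation. Under a shared error factor, three proxies do not help but four do. A cap on the error correlation gives a closed-form upper bound.

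**Related Literature.** Identification from conditionally independent proxies is studied by Hu (2008), Hu and Schennach (2008), Allman et al. (2009), Bonhomme et al. (2016) and Egami and Shin (2026). Dell and Rambachan (2026) question that assumption for model-generated data. Chen et al. (2026) allow arbitrary dependence for a binary truth and rely on external calibration. Ogut and Yin (2026) bound a slope using four measurements, orthogonality restrictions and a curvature bound. The bias caused by positively dependent errors has been studied for linear regressions (Black et al., 2000) and for estimated classification accuracy (Vacek, 1985; Spencer, 2012). We know of no earlier characterization for the latent distribution.

Our proofs draw on several existing ideas. The estimating equation resembles the bridge equation of Miao et al. (2018). The link between operator convexity and compressions of operators is due to Davis (1957), and Davidson and Kennedy (2019) study the associated dilation order abstractly. Lemma B.1 is a variant of Ameur's (2003) theorem on Hilbert couples, which we prove directly. Proposition 4(a) extends the result of Vandermeulen and Scott (2019) that four identically distributed draws determine a finite mixture with linearly independent components. Our contribution is to show that operator convexity is exactly the identifying content of positively correlated errors.

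**Paper Organization.** Section 2 gives the context and an example. Section 3 states the assumptions and results. Sections 4 and 5 discuss estimation and practice, and Section 6 concludes. Proofs are in the appendix.

## 2 Shared Errors and Independence-Based Corrections

### 2.1 Empirical Context

FAO-GAEZ predicts crop productivity from climate, soil and plant parameters. As AP explain, a factor omitted from version 4 is plausibly omitted from version 3 too. A researcher who treats the versions as independent will mistake their common error for productivity.

### 2.2 What Can Go Wrong?

Fix $a\in(0,1)$. The outcome $Y$ takes values $\pm1$ and has mean $S\in\{-1,0,1\}$ given the true type of land. On half of the land, $S=0$ and both proxies report $0$. On the other half, $S$ equals $1$ and $-1$ with probability $a^2/2$ each. There, given $S$, the outcome and the two proxies are independent $\pm1$ variables with mean $S$. The errors are positively correlated, because land with $S=0$ is misreported by both proxies or by neither.

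On the second half, the data depend only on the first three moments of $S$, which are $0$, $a^2$ and $0$. Replacing $S$ there by a variable equal to $\pm a$ with equal probability leaves the data unchanged. The resulting model has three types, independent errors and a full-rank misclassification matrix, so it is the model that Hu's method recovers.

The recovered variance, $a^2/2$, is correct. The recovered mean absolute deviation is $a/2$, while the true one is $a^2/2$. With $a=0.1$, the correction overstates it tenfold.

## 3 Econometric Framework and Identification

We observe an outcome $Y$ with finite variance and proxies $Z_1,\dots,Z_K$ for a latent variable $X^*$, where $K=2$ unless stated otherwise. The proxies and $X^*$ may be discrete, continuous or vector-valued. Write

$$Y=S+\epsilon,\qquad S:=\mathbb E[Y\mid X^*].$$

Our targets are the distribution $G$ of $S$ and the standardized effect $\beta:=\sqrt{Var(S)}$. In AP's linear model, $S=\beta X^*$ with $Var(X^*)=1$, so $\beta$ is their parameter. We center $Y$ to have mean zero. Covariates can be conditioned on throughout.

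The *signal* of $f(Z_k)$ is $\mathbb E[f(Z_k)\mid X^*]$. A variable is *complete* for $X^*$ if the signals of its bounded functions are dense in $L^2(X^*)$. For discrete variables, this is the usual rank condition. We write $\|\cdot\|$ for the $L^2$ norm.

### 3.1 Assumptions

**Assumption 1 (Exogeneity).** $\mathbb E[\epsilon\mid X^*,Z_1,\dots,Z_K]=0$.

This is the conditional-mean version of AP's exogeneity conditions.

**Assumption 2 (Positively Correlated Errors).** *For every bounded $f$, there is a square-integrable $\tilde f(Z_2)$ with the same signal as $f(Z_1)$ such that $Cov\big(f(Z_1),\tilde f(Z_2)\mid X^*\big)\ge0$.*

Whatever the old proxy measures, the new proxy can also measure, with a positively correlated error. The researcher need not know $\tilde f$. AP sign one covariance, whereas Assumption 2 signs a conditional covariance for every transformation. In a discrete full-rank model, it is strictly weaker than conditional independence.

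**Assumption 3 (Better Second Proxy).** *In Assumption 2, $\tilde f$ can be chosen with $\|\tilde f(Z_2)\|\le\|f(Z_1)\|$.*

Since the signals agree, this says that the second error has weakly smaller variance, as in AP's Remark 4. When $K>2$, we impose Assumptions 2 and 3 on every pair $(Z_j,Z_k)$ with $j<k$.

**Assumption 4 (Shared Factor).** *There is a variable $V$ such that the proxies are independent given $(X^*,V)$. For $j<k$, the law of $Z_j$ given $(X^*,V)$ is obtained from that of $Z_k$ through a Markov kernel that does not depend on $(X^*,V)$.*

Here $V$ collects the common mistakes, and older versions are noisier. We impose Assumption 4 only where stated. It implies Assumptions 2 and 3. To see this, let $\tilde f$ be the kernel applied to $f$. The conditional covariance equals $Var(\mathbb E[f(Z_1)\mid X^*,V]\mid X^*)\ge0$, and Jensen's inequality orders the norms.

### 3.2 Identification

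For a mean-zero distribution $H$, define

$$R_H(\lambda):=\int\frac{s^2}{1+\lambda s}\,dH(s)\in[0,\infty]$$

whenever $1+\lambda s\ge0$ on its support. Note that $R_G(0)=\beta^2$. Define also the observable objects

$$e_{\lambda,f}:=\mathbb E\big[Y-(1+\lambda Y)f(Z_1)\mid Z_2\big],$$

$$LB(\lambda):=\sup_{f\text{ bounded}}\Big\{\mathbb E[Yf(Z_1)]-\|f(Z_1)\|\cdot\|e_{\lambda,f}\|\Big\}.\tag{1}$$

**Definition 1.** An *independence model* for the data is a latent variable $X^\circ$ such that:

1. $Y,Z_1,\dots,Z_K$ are mutually independent given $X^\circ$;
2. each proxy is complete for $X^\circ$, and $S^\circ:=\mathbb E[Y\mid X^\circ]$ is bounded;
3. either $Z_1$ and $Z_2$ have the same law given $X^\circ$, or $e_{\lambda,f}=0$ has a square-integrable solution whenever $1+\lambda s>0$ on the support of $S^\circ$.

The law $F$ of $S^\circ$ is the *corrected distribution*.

If $X^\circ$ takes finitely many values, the third condition is automatic: choose a bounded $f$ with signal $S^\circ/(1+\lambda S^\circ)$.

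**Proposition 1.**

*(a) Under Assumptions 1–3, $R_G(\lambda)\ge LB(\lambda)$ whenever $1+\lambda S>0$ almost surely. If a bounded $f$ solves $e_{\lambda,f}=0$, then $R_G(\lambda)\ge\mathbb E[Yf(Z_1)]$ even without Assumption 3.*

*(b) If the data admit an independence model, then $LB(\lambda)\ge R_F(\lambda)$ whenever $1+\lambda s>0$ on the support of $F$.*

*(c) If that model also satisfies Assumptions 2 and 3, the sharp identified set for $\beta$ under Assumptions 1–3 is $\big[\sqrt{LB(0)},\sqrt{Var(Y)}\big]$.*

**Proof.** See Appendix A. ∎

If the regressions of $Y$ and $Z_1$ on $Z_2$ are linear, part (a) gives Spearman's attenuation formula, $Cov(Z_1,Y)Cov(Z_2,Y)/Cov(Z_1,Z_2)$, as a lower bound on $\beta^2$.

Our main result is that these inequalities exhaust the information in the corrected distribution. Call $(F,G)$ *compatible* if one distribution of the observables is generated both by a model satisfying Assumptions 1–3 with $S\sim G$ and by an independence model with $S^\circ\sim F$. For an interval $J=[\underline s,\overline s]$ with $\underline s<0<\overline s$, let $\Lambda_J:=[-1/\overline s,-1/\underline s]$.

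**Proposition 2.** *Fix any $K\ge2$, and let $F$ and $G$ have mean zero.*

*(a) If $(F,G)$ is compatible, then $R_F(\lambda)\le R_G(\lambda)$ whenever $1+\lambda s>0$ on both supports.*

*(b) Conversely, suppose that the convex hull of the support of $G$ is a compact interval $J$ whose interior contains the support of $F$. If $R_F<R_G$ on $\Lambda_J$, then $(F,G)$ is compatible.*

*In (b), the true model can be chosen with a binary outcome that is independent of the proxies given $X^*$. It satisfies Assumption 4 if $K\le3$. Its proxies are complete if $F$ has infinite support or at least as many support points as $G$.*

**Proof.** See Appendix B. ∎

**Remark 1.** Only boundary cases separate (a) from (b). Suppose that compactly supported $F$ and $G$ satisfy the inequalities in (a). Take a compact $J$ with both supports in its interior, so that $R_F\le R_G$ on $\Lambda_J$. Let $G_J$ be the mean-zero law on the endpoints of $J$. Strict convexity of $s^2/(1+\lambda s)$ gives $R_F<R_{G_J}$ on $\Lambda_J$. Hence $(F,(1-\varepsilon)G+\varepsilon G_J)$ satisfies (b) for every $\varepsilon\in(0,1)$.

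We can now say which conclusions survive. A continuous function $\phi$ on an open interval $I$ is *operator convex* if

$$\tfrac12\phi(A)+\tfrac12\phi(B)-\phi\big(\tfrac12A+\tfrac12B\big)$$

is positive semidefinite for all symmetric matrices $A,B$ of any common size with eigenvalues in $I$. In the next result, the mean of $Y$ is arbitrary.

**Proposition 3.** *Fix any $K\ge2$ and a continuous $\phi$ on an open interval $I$. Then*

$$\int\phi\,dF\le\int\phi\,dG\quad\text{for every compatible pair with supports in }I$$

*if and only if $\phi$ is operator convex on $I$.*

*Moreover, if $K=2$ and $\phi$ is not operator convex, there is an $n$ with the following property. For every invertible $n\times n$ misclassification matrix $M$ with positive entries, the inequality fails in some model with $n$ latent types and complete proxies, whose data are fitted exactly by an independence model with matrix $M$.*

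**Proof.** See Appendix C. ∎

Standard examples of operator convex functions (Bhatia, 1997, Chapter V) give the following classification.

| Feature of $S$ | Range $I$ | Always conservative? |
|---|---|---|
| Variance | $\mathbb R$ | Yes |
| $\mathbb E[\phi(S)]$, $\phi$ not a polynomial of degree at most two | $\mathbb R$ | No |
| Generalized entropy index of order $\alpha$ (Theil: $\alpha=1$) | $(0,\infty)$ | Iff $-1\le\alpha\le2$ |
| Mutual information between $X^*$ and $Y\in\{0,1\}$ | $(0,1)$ | Yes |
| $\mathbb E\lvert S-c\rvert$, or the targeting gain $\mathbb E[(S-c)_+]$, for $c\in I$ | Any | No |

The counterexamples are observationally equivalent to independence models. They therefore apply to every method that is correct under independence. By the last part of Proposition 3, they exist even when the proxies are very accurate.

Additional structure can restore the guarantee.

**Proposition 4.** *Suppose that Assumption 1 holds and that the data admit an independence model. Then $G$ is a mean-preserving spread of $F$ in either of the following cases.*

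*(a) $K\ge4$ and Assumption 4 holds. Conversely, every finite-variance mean-preserving spread of a compactly supported $F$ arises in this way.*

*(b) Assumption 2 holds, $X^\circ$ takes finitely many values, $Y$ is independent of the proxies given $X^*$, and $Y$ is complete for both $X^*$ and $X^\circ$.*

**Proof.** See Appendix D. ∎

By Proposition 2(b), the number four cannot be lowered.

The upper bound in Proposition 1(c), like AP's, does not use the proxies. A cap on the error correlation changes this. Suppose that the proxies take $n$ values and are exchangeable given $X^*$. Let $\chi=(\chi_1,\dots,\chi_{n-1})'$ be their canonical variates. These are mean-zero orthonormal functions with $\mathbb E[\chi(Z_1)\chi(Z_2)']=\operatorname{diag}(r_i)$. Define

$$\gamma_i:=\mathbb E[Y\chi_i(Z_1)],\qquad B(\rho):=\sum_i\gamma_i^2\,\frac{1-\rho}{r_i-\rho}.$$

**Proposition 5.** *In this setting, suppose that Assumption 1 holds, the proxies are complete, and for some $0\le\rho<\min_ir_i$,*

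$$0\le Cov(f(Z_1),f(Z_2)\mid X^*)\le\rho\,Var(f(Z_1)\mid X^*)\quad\text{for all }f.$$

*Then $B(0)\le\beta^2\le B(\rho)$. Suppose further that $Y$ is binary and that the data admit an independence model with $n$ types, distinct values of $S^\circ$, a common misclassification matrix and positive conditional probabilities. Then this interval is sharp for all sufficiently small $\rho$.*

**Proof.** See Appendix E. ∎

For example, if every $r_i\ge0.9$ and $\rho=0.5$, the upper bound on $\beta$ exceeds the lower bound by at most 6.1%.

**Remark 2.** Proposition 2 describes what follows from $F$ alone. A particular dataset may imply more, for instance through Jensen's inequality applied to $\mathbb E[Y\mid Z_1,Z_2]$. When no independence model fits the data, Proposition 1(a) remains valid, but we do not claim that it is sharp.

## 4 Estimation and Inference

Suppose that we have a random sample and that both proxies take $n$ values, with a nonsingular joint probability table. Run two-stage least squares of the centered outcome on indicators of $Z_1$, using indicators of $Z_2$ as instruments. The sample covariance between the outcome and the fitted $\hat f(Z_1)$ estimates $\theta:=\mathbb E[Yf(Z_1)]$, where $e_{0,f}=0$. Proposition 1(a) gives $\theta\le\beta^2$.

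Let $q(Z_2)$ solve the same equation with the proxies exchanged. By the delta method, the estimator is asymptotically normal with influence function

$$Yf(Z_1)+Yq(Z_2)-f(Z_1)q(Z_2)-\theta.$$

When its variance is positive, this gives a one-sided confidence bound for $\beta^2$.

## 5 Recommendations to the Practitioner

First, ask whether the proxies share their mistakes and whether one is at least as informative as the other. If so, instrument the weaker proxy with the stronger one.

Second, read an independence-based estimate as a lower bound only when Proposition 3 or 4 supports that reading. An exact fit with two or three proxies is not sufficient.

Third, when Proposition 5 applies, report $B(\rho)$ over a range of plausible error correlations.

## 6 Conclusion

Positively correlated errors preserve a precise part of what independence-based corrections report. Operator convex functionals of the latent effect, including AP's standardized effect, remain lower bounds. Every other functional of the form $\mathbb E[\phi(S)]$ can be overstated.

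# Appendix

## A Proof of Proposition 1

**Part (a).** Fix a bounded $f$ with signal $h$. Abbreviate $f=f(Z_1)$ and $\tilde f=\tilde f(Z_2)$. Completing the square gives

$$\frac{S^2}{1+\lambda S}\ge2Sh-(1+\lambda S)h^2.$$

Assumption 1 gives $\mathbb E[Sh]=\mathbb E[Yf]=\mathbb E[Y\tilde f]$. Assumptions 2 and 1 give

$$\mathbb E[(1+\lambda S)h^2]\le\mathbb E[(1+\lambda S)f\tilde f]=\mathbb E[(1+\lambda Y)f\tilde f].$$

Therefore $R_G(\lambda)\ge\mathbb E[Yf]+\mathbb E[\tilde f\,e_{\lambda,f}]$. The last term vanishes if $e_{\lambda,f}=0$. Under Assumption 3, it is at least $-\|f\|\|e_{\lambda,f}\|$.

**Part (b).** Let $w=1+\lambda S^\circ$, which is bounded and bounded away from zero, and let $Tf=\mathbb E[f(Z_1)\mid X^\circ]$. Then

$$e_{\lambda,f}=\mathbb E[S^\circ-wTf\mid Z_2].$$

The criterion in (1) is thus continuous in $L^2$, so we may use any square-integrable $f$.

If $e_{\lambda,f}=0$, completeness of $Z_2$ gives $Tf=S^\circ/w$. The criterion then equals $R_F(\lambda)$.

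Suppose instead that the two proxies have the same conditional law, so that $e_{\lambda,f}=T^*(S^\circ-wTf)$. For $\alpha>0$, let $f_\alpha$ maximize

$$Q_\alpha(f)=2\mathbb E[S^\circ Tf]-\mathbb E[w(Tf)^2]-\alpha\|f\|^2,$$

and let $m_\alpha$ be the maximum. The first-order condition is $e_{\lambda,f_\alpha}=\alpha f_\alpha$, which implies $m_\alpha=\mathbb E[Yf_\alpha(Z_1)]$. The criterion at $f_\alpha$ is therefore $m_\alpha-\alpha\|f_\alpha\|^2$.

Because $T$ has dense range, $m_\alpha\uparrow\sup Q_0=R_F(\lambda)$ as $\alpha\downarrow0$. Also $m_\alpha+\alpha\|f_\alpha\|^2=Q_0(f_\alpha)\le R_F(\lambda)$, so $\alpha\|f_\alpha\|^2\to0$. The criterion thus converges to $R_F(\lambda)$.

**Part (c).** The interval is valid by (a) and $Var(S)\le Var(Y)$. Applying (a) and (b) to the independence model gives $LB(0)=Var(S^\circ)$.

Let $D$ be an independent Bernoulli variable with mean $p$, and set $X^*=(X^\circ,D,DY)$. The proxies have the same law given $X^*$ as given $X^\circ$. Hence Assumptions 1–3 hold, with $S=DY+(1-D)S^\circ$. Then $\beta^2=p\,Var(Y)+(1-p)LB(0)$, which covers the interval as $p$ ranges over $[0,1]$. ∎

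## B Proof of Proposition 2

Part (a) follows from Proposition 1(a) and (b). We prove (b) in three parts. Section B.1 constructs the signals, Section B.2 the shared error, and Section B.3 the observables.

### B.1 Signals

Write $w_\lambda(s)=1+\lambda s$. The endpoints of $\Lambda_J$ correspond to $w_+(s)=1-s/\underline s$ and $w_-(s)=1-s/\overline s$. Both are nonnegative on $J$ and bounded away from zero on the support of $F$.

Let $L^2_0$ denote the mean-zero functions. Call a bounded linear map $U:L_0^2(F)\to L_0^2(G)$ *admissible* if it sends polynomials to bounded functions and

$$\int s\,(Ua)\,dG=\int s\,a\,dF\quad\text{for all }a.$$

One example is $Ua=s\cdot\big(\int sa\,dF\big)/R_G(0)$.

**Lemma B.1.** *Under the hypotheses of Proposition 2(b), there are an admissible $U$ and $c_0>0$ such that, for both signs and all $a$,*

$$\int w_\pm a^2\,dF-\int w_\pm(Ua)^2\,dG\ge c_0\|a\|^2.\tag{B.1}$$

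*If $F$ has infinite support or at least as many support points as $G$, then $U$ can be taken onto.*

**Proof.** The claim is vacuous if $F$ is degenerate, so assume it is not.

*Step 1: one function and one weight.* Fix $\lambda\in\Lambda_J$ and a nonzero $b\in L^2_0(F)$, and let $c=\int sb\,dF$. We claim that some bounded $h\in L_0^2(G)$ satisfies

$$\int sh\,dG=c,\qquad\int w_\lambda h^2dG<\int w_\lambda b^2dF.\tag{B.2}$$

If $c=0$, take $h=0$. Otherwise, note that $c=\int s(b-\lambda c)\,dF$ and

$$\int w_\lambda(b-\lambda c)^2dF=\int w_\lambda b^2dF-\lambda^2c^2.$$

The Cauchy–Schwarz inequality then gives

$$\int w_\lambda b^2dF\ge c^2\big(1/R_F(\lambda)+\lambda^2\big).$$

For $\lambda$ in the interior of $\Lambda_J$, define the bounded function

$$h_\lambda(s)=c\left(\frac{s}{R_G(\lambda)w_\lambda(s)}+\lambda\right).$$

It has mean zero because $\int(s/w_\lambda)\,dG=-\lambda R_G(\lambda)$. Moreover, $\int sh_\lambda\,dG=c$ and $\int w_\lambda h_\lambda^2\,dG=c^2(1/R_G(\lambda)+\lambda^2)$. Since $R_F(\lambda)<R_G(\lambda)$, (B.2) holds.

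If $\lambda$ is an endpoint, use $h_{t\lambda}$ with $t<1$ close to one. This works because $w_\lambda\le w_{t\lambda}/t$ and, by Fatou's lemma, $\liminf_{t\uparrow1}R_G(t\lambda)\ge R_G(\lambda)$.

*Step 2: finitely supported $F$.* Let $Q_\pm(U)$ be the matrices of the quadratic forms

$$a\mapsto\int w_\pm(Ua)^2dG-\int w_\pm a^2dF.$$

These forms are convex in $U$. Let $\mathcal C$ be the set of pairs of symmetric matrices $(C_+,C_-)$ such that $C_+\succ Q_+(U)$ and $C_-\succ Q_-(U)$ for some admissible $U$. This set is nonempty, open and convex. It suffices to show that $0\in\mathcal C$.

If not, separation gives symmetric $(\Gamma_+,\Gamma_-)\ne0$ with $\sum_\pm\operatorname{tr}(\Gamma_\pm C_\pm)\ge0$ on $\mathcal C$. Since $\mathcal C$ is closed under adding positive semidefinite matrices, $\Gamma_\pm\succeq0$. Taking limits, $\sum_\pm\operatorname{tr}(\Gamma_\pm Q_\pm(U))\ge0$ for every admissible $U$.

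Diagonalize the two matrices simultaneously on the range of their sum:

$$\Gamma_+=\sum_it_ib_ib_i',\qquad\Gamma_-=\sum_i(1-t_i)b_ib_i',$$

where the $b_i$ are linearly independent and $t_i\in[0,1]$. Write $t_iw_++(1-t_i)w_-=w_{\lambda_i}$, with $\lambda_i\in\Lambda_J$. Then every admissible $U$ satisfies

$$\sum_i\Big(\int w_{\lambda_i}(Ub_i)^2dG-\int w_{\lambda_i}b_i^2dF\Big)\ge0.$$

By linear independence, some admissible $U$ sends each $b_i$ to the function from Step 1. Every summand is then negative, a contradiction.

*Step 3: general $F$.* Let $\tau\sim F$. Round it at random to adjacent points of a fine grid, obtaining $\tau'\sim F'$ with $\mathbb E[\tau'\mid\tau]=\tau$. The function $R_G-R_F$ is positive and lower semicontinuous on the compact set $\Lambda_J$, and $R_{F'}\to R_F$ uniformly as the grid is refined. So Step 2 applies to $(F',G)$ for a fine enough grid. It gives an admissible $U'$ and $t<1$ with

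$$\int w_\pm(U'b)^2dG\le t\int w_\pm b^2dF'\quad\text{for all }b.$$

Set $Ua=U'\,\mathbb E[a(\tau)\mid\tau']$. This map has finite rank, and it is admissible because $\mathbb E[\tau'a(\tau)]=\mathbb E[\tau a(\tau)]$. By Jensen's inequality and because $w_\pm$ is affine,

$$\int w_\pm(Ua)^2dG\le t\,\mathbb E[w_\pm(\tau')a(\tau)^2]=t\int w_\pm a^2dF.$$

This proves (B.1).

*Step 4: surjectivity.* Let $a_i$ and $g_i$, for $i\ge1$, be the nonconstant orthonormal polynomials of $F$ and $G$, with positive leading coefficients. Define $U_1a_1=\sqrt{R_F(0)/R_G(0)}\,g_1$. For $i\ge2$, set $U_1a_i=g_i$, or zero if $g_i$ does not exist. This map is admissible. Under the support condition, it has a bounded right inverse $L$.

For small $\varepsilon>0$, the map $U_\varepsilon=(1-\varepsilon)U+\varepsilon U_1$ is admissible and satisfies (B.1) with constant $c_0/2$. Since $UL$ has finite rank, $U_\varepsilon L=\varepsilon\,\mathrm{Id}+(1-\varepsilon)UL$ is invertible for all but finitely many $\varepsilon$. For these values, $U_\varepsilon$ is onto. ∎

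### B.2 The Shared Error

Let $S\sim G$ and $S^\circ\sim F$. Write $\mathbf a=(a_i)_{i\ge1}$ and $\mathbf u=(Ua_i)_{i\ge1}$. We construct a random sequence $\xi$, each coordinate of which is bounded, such that $\mathbb E[\xi\mid S]=\mathbf u(S)$ and

$$\mathbb E[\ell(S)\,\xi^{\otimes m}]=\mathbb E[\ell(S^\circ)\,\mathbf a(S^\circ)^{\otimes m}]\quad\text{for all affine }\ell\text{ and }m=0,1,2,3.\tag{B.3}$$

Here $\xi^{\otimes m}$ is the array of products of $m$ coordinates.

**First and second moments.** Let $A_+$ and $A_-$ be the disjoint events that $S$ lies within a small distance of $\overline s$ and of $\underline s$. Put $p_\pm=\mathbb P(A_\pm)>0$ and $s_\pm=\mathbb E[S\mid A_\pm]$. Let $\ell_\pm$ be the affine function equal to one at $s_\pm$ and zero at $s_\mp$. Then

$$\mathbb E[\ell_\pm(S)1_{A_\pm}]=p_\pm,\qquad\mathbb E[\ell_\pm(S)1_{A_\mp}]=0.\tag{B.4}$$

It suffices to prove (B.3) for $\ell_+$ and $\ell_-$.

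As the distance shrinks, $\ell_\pm$ converges uniformly on $J$ to a positive multiple of $w_\pm$. By (B.1), we can fix the distance so that

$$D_\pm:=\int\ell_\pm\mathbf a\mathbf a'\,dF-\int\ell_\pm\mathbf u\mathbf u'\,dG\succeq c_1\mathrm{Id}\quad\text{for some }c_1>0.$$

Define

$$\xi=\mathbf u(S)+1_{A_+}\eta_++1_{A_-}\eta_-,\tag{B.5}$$

where $(\eta_+,\eta_-)$ is independent of $S$, and $\eta_\pm$ has mean zero and covariance $D_\pm/p_\pm$. Then (B.3) holds for $m=0$ by equality of means, for $m=1$ by admissibility, and for $m=2$ by (B.4).

Such sequences exist. Multiply a sequence of independent random signs by the lower-triangular Cholesky factor of the covariance matrix. Each coordinate is a finite sum, so it is bounded, and all third moments vanish. Let $\xi^0$ denote (B.5) for this choice.

**Third moments.** Suppose that we change $\eta_\pm$ while keeping its mean and covariance. By (B.4), this adds $p_\pm\mathbb E[\eta_\pm^{\otimes3}]$ to $\mathbb E[\ell_\pm(S)(\xi^0)^{\otimes3}]$.

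Fix a sign and drop it from the notation. Using real cube roots, let $\zeta_1$ and $\zeta_2$ be distributed as

$$(\ell(S^\circ)/p)^{1/3}\,\mathbf a(S^\circ)\qquad\text{and}\qquad-(\ell(S)/p)^{1/3}\,\xi^0.$$

We need $\mathbb E[\eta^{\otimes3}]=\mathbb E[\zeta_1^{\otimes3}]+\mathbb E[\zeta_2^{\otimes3}]$. The second-moment matrices of $\zeta_1$ and $\zeta_2$ are bounded by a multiple of the identity, because those of $\mathbf a(S^\circ)$ and $\xi^0$ equal the identity.

Let $\kappa_1,\kappa_2$ be mean-zero variables supported on the two roots of $x^2-x/\varepsilon-\varepsilon$. Their second moment is $\varepsilon$ and their third moment is $1$. Set

$$\eta=\kappa_1\zeta_1+\kappa_2\zeta_2+\bar\eta,$$

with all five terms independent of each other and of $S$. Here $\bar\eta$ is the Cholesky construction with covariance $D/p-\varepsilon\,\mathbb E[\zeta_1\zeta_1'+\zeta_2\zeta_2']$, which is positive definite for small $\varepsilon$. Second and third moments of independent mean-zero vectors add. Thus $\eta$ has the required moments, and (B.3) holds.

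### B.3 The Observables

Let $\chi_i(z)=\sqrt2\cos(i\pi z)$ on $[0,1]$. Fix $\delta\in(0,1)$ and choose $\delta_i>0$ such that

$$\sqrt2\sum_i\delta_i\big(\|\xi_i\|_\infty+\|a_i(S^\circ)\|_\infty\big)\le\delta.$$

In the true model, set $X^*=S$ and $V=(\eta_+,\eta_-)$. Given $(X^*,V)$, draw the proxies independently from the density $1+\sum_i\delta_i\xi_i\chi_i$. In the independence model, set $X^\circ=S^\circ$ and draw them independently from $1+\sum_i\delta_ia_i(S^\circ)\chi_i$. In both models, draw $Y\in\{\underline s,\overline s\}$ with conditional mean $S$ or $S^\circ$, conditionally independently of everything else.

The true model satisfies Assumptions 1 and 4, with identity kernels. The signal of $\chi_i$ is $\delta_ia_i$ in the independence model, so its proxies are complete. The signal is $\delta_iUa_i$ in the true model, so its proxies are complete when $U$ is onto.

The conditional probabilities of $Y$ are affine in the latent mean. Expanding the product of the proxy densities, (B.3) shows that the two models generate the same data when $K\le3$.

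For $K\ge4$, let $q(z\mid s)$ and $q^\circ(z\mid s)$ be the joint densities of the proxies given $S=s$ and $S^\circ=s$. Define

$$\Delta_\pm(z)=\int\ell_\pm(s)q^\circ(z\mid s)\,dF(s)-\int\ell_\pm(s)q(z\mid s)\,dG(s).$$

Every trivariate margin of $\Delta_\pm$ vanishes by (B.3), and $\Delta_\pm\to0$ uniformly as $\delta\to0$. Replace $q$ by

$$q+1_{A_+}\Delta_+/p_++1_{A_-}\Delta_-/p_-.$$

For small $\delta$, this is a positive density with the same trivariate margins. Assumptions 1–3 and completeness are therefore preserved. By (B.4), the two models now generate the same data. ∎

## C Proof of Proposition 3

We use the Löwner–Kraus representation (Bendat and Sherman, 1955; Simon, 2019). A function $\phi$ on an open interval $I$ containing zero is operator convex if and only if

$$\phi(s)=b_0+b_1s+\int\frac{s^2}{1+\lambda s}\,d\mu(\lambda)\tag{C.1}$$

for constants $b_0,b_1$ and a finite nonnegative measure $\mu$ on $\{\lambda:1+\lambda s>0\text{ for all }s\in I\}$. Translation preserves both compatibility and operator convexity.

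**Part 1: sufficiency.** Translate the common mean to zero, and integrate the inequality in Proposition 2(a) against $\mu$.

**Part 2: necessity.** If $\phi$ is not operator convex, there are symmetric $A,B$ and a unit vector $v$ with

$$v'\phi\big(\tfrac12A+\tfrac12B\big)v>\tfrac12v'\phi(A)v+\tfrac12v'\phi(B)v.$$

By the spectral theorem, there are finitely supported distributions $F$ and $G_0$ such that, for every function $\psi$,

$$\int\psi\,dF=v'\psi\big(\tfrac12A+\tfrac12B\big)v,\qquad\int\psi\,dG_0=\tfrac12v'\psi(A)v+\tfrac12v'\psi(B)v.$$

They have the same mean, which we translate to zero.

Take a compact $J\subset I$ whose interior contains all the eigenvalues. For $\lambda\in\Lambda_J$, the function $s^2/(1+\lambda s)$ is operator convex on the interior of $J$ by (C.1). Hence $R_F\le R_{G_0}$ on $\Lambda_J$. As in Remark 1, mixing $G_0$ with a small amount of $G_J$ gives a law $G$ to which Proposition 2(b) applies. For a small enough weight, $\int\phi\,dF>\int\phi\,dG$ still holds.

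**Part 3: any misclassification matrix.** Let $\mathcal T$ be the union of the supports of these $F$ and $G$. Let $n=|\mathcal T|$, and let $H$ be uniform on $\mathcal T$. Write $\mathbf e_t$ for the coordinate vectors of $\mathbb R^{\mathcal T}$. With $\xi$ from Section B.2, define a random vector $\nu$ by

$$\nu_t=F(\{t\})\Big(1+\sum_i\xi_ia_i(t)\Big),\qquad t\in\mathcal T.$$

Its entries sum to one, although some may be negative. Substituting $\mathbf a(S^\circ)$ for $\xi$ gives $\mathbf e_{S^\circ}$, since the constant and the $a_i$ form an orthonormal basis. So (B.3) yields

$$\mathbb E[\ell(S)\nu\nu']=\int\ell(t)\,\mathbf e_t\mathbf e_t'\,dF(t)\quad\text{for affine }\ell.\tag{C.2}$$

Let $(S_\varepsilon,\nu_\varepsilon)$ equal $(S,\nu)$ with probability $\varepsilon$. Otherwise, let it equal $(t,\mathbf e_t)$ with $t\sim H$. As $\varepsilon\to0$,

$$N_s:=\mathbb E[\nu_\varepsilon\nu_\varepsilon'\mid S_\varepsilon=s]\to\mathbf e_s\mathbf e_s'.$$

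The columns of $M$ are positive probability vectors. For small $\varepsilon$, therefore, $MN_sM'$ is a symmetric probability table. Use it as the law of $(Z_1,Z_2)$ given $X^*=S_\varepsilon=s$, and draw $Y$ as in Section B.3.

The conditional covariance of $f(Z_1)$ and $f(Z_2)$ is $Var(f'M\nu_\varepsilon\mid S_\varepsilon)\ge0$. So Assumptions 1–3 hold with $\tilde f=f$. The proxies are complete for small $\varepsilon$, because their conditional laws converge to the columns of $M$.

By (C.2), the data coincide with those of the independence model with matrix $M$ and corrected distribution $(1-\varepsilon)H+\varepsilon F$. The true distribution is $(1-\varepsilon)H+\varepsilon G$, so the inequality fails. ∎

## D Proof of Proposition 4

**Part (a).** For bounded $f$, put $f_1=f$. For $k=2,3,4$, let $f_k$ be the result of applying to $f$ the kernel that links $Z_k$ to $Z_1$. Then $\xi_f:=\mathbb E[f_k(Z_k)\mid X^*,V]$ does not depend on $k$.

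For $j\notin\{1,k\}$ and bounded $q$, it follows that $\mathbb E[(f(Z_1)-f_k(Z_k))q(Z_j)]=0$. Evaluate this moment in the independence model and use completeness of $Z_j$. This shows that $h_f:=\mathbb E[f_k(Z_k)\mid X^\circ]$ does not depend on $k$ either. Computing observable moments in both models gives

$$\mathbb E[\xi_{f}\xi_{g}\xi_{f'}\xi_{g'}]=\mathbb E[h_fh_gh_{f'}h_{g'}],\qquad\mathbb E[S\xi_f]=\mathbb E[S^\circ h_f]\tag{D.1}$$

for all bounded $f,g,f',g'$.

Taking $f'=g'=1$ shows that $h_f\mapsto\xi_f$ is an isometry. By completeness, it extends to an isometry $\Phi$ on $L^2(X^\circ)$, with $\Phi1=1$. Taking $g'=1$ and using density gives $\mathbb E[\xi_f\xi_g\Phi c]=\mathbb E[h_fh_gc]$ for every $c\in L^2(X^\circ)$. Therefore

$$\|\xi_f\xi_g-\Phi(h_fh_g)\|^2=(1-2+1)\,\mathbb E[h_f^2h_g^2]=0.$$

Let $b$ be bounded. Approximating $b$ by $h_g$ in $L^2$ gives $\Phi(h_fb)=\xi_f\Phi b$. Approximating any $c$ by $h_f$ then gives $\Phi(cb)=\Phi c\cdot\Phi b$.

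Put $W=\Phi S^\circ$. Then $W^m=\Phi((S^\circ)^m)$ for every $m$, so $W$ has the moments of the compactly supported law $F$. Hence $W\sim F$. The second identity in (D.1) extends by density and gives

$$\mathbb E[SW^m]=\mathbb E[(S^\circ)^{m+1}]=\mathbb E[W^{m+1}]\quad\text{for all }m\ge0.$$

Thus $\mathbb E[S\mid W]=W$, and $G$ is a mean-preserving spread of $F$.

Conversely, if $G$ is a mean-preserving spread of $F$, there are $W\sim F$ and $S\sim G$ with $\mathbb E[S\mid W]=W$ (Strassen, 1965). Take $Y=X^*=S$ and $Z_k=V=X^\circ=W$.

**Part (b).** For each value $t$ of $X^\circ$, choose a bounded $f_t$ with $\mathbb E[f_t(Z_1)\mid X^\circ]=1\{X^\circ=t\}$, in such a way that $\sum_tf_t=1$. Let $h_t$ be its signal in the true model, and take $\tilde f_t$ from Assumption 2.

The true model gives $\mathbb E[f_t(Z_1)-\tilde f_t(Z_2)\mid Y]=0$. Since $Y$ is complete for $X^\circ$, we obtain $\mathbb E[\tilde f_t(Z_2)\mid X^\circ]=1\{X^\circ=t\}$. The independence model then gives

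$$\mathbb E[f_t(Z_1)\tilde f_t(Z_2)-f_t(Z_1)\mid Y]=0.$$

Since $Y$ is complete for $X^*$,

$$h_t=\mathbb E[f_t(Z_1)\tilde f_t(Z_2)\mid X^*]\ge h_t^2.$$

The $h_t$ are therefore nonnegative, and they sum to one. Given $X^*$, draw a type $T$ with these probabilities. Then $\mathbb P(T=t)=\mathbb P(X^\circ=t)$ and

$$\mathbb E[S\,1\{T=t\}]=\mathbb E[Yf_t(Z_1)]=\mathbb E[S^\circ1\{X^\circ=t\}].$$

Hence $\mathbb E[S\mid T]\sim F$. ∎

## E Proof of Proposition 5

**Part 1: validity.** Let $h=\mathbb E[\chi(Z_1)\mid X^*]$, $P=\mathbb E[hh']$ and $D=\operatorname{diag}(r_i)$. Averaging the covariance restriction gives $0\preceq D-P\preceq\rho(\mathrm{Id}-P)$. Equivalently,

$$0\prec\frac{D-\rho\,\mathrm{Id}}{1-\rho}\preceq P\preceq D.$$

By completeness, $S=c'h$ for some vector $c$. Hence $\gamma=Pc$ and $\beta^2=\gamma'P^{-1}\gamma$. Inversion reverses the matrix order, which gives $B(0)\le\beta^2\le B(\rho)$.

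**Part 2: sharpness.** Label the two outcome values $y=0,1$, and let $T_y$ be the table $\mathbb P(Y=y,Z_1=\cdot,Z_2=\cdot)$. By hypothesis, $T_y=MD_yM'$. Here $M$ is invertible with positive probability vectors as columns, and each $D_y$ is positive and diagonal. The diagonal entries of $D_1D_0^{-1}$ are distinct. Define

$$T_y^u=\frac{T_y-u\operatorname{diag}(T_y\mathbf 1)}{1-u}.$$

For small $u\ge0$, the matrix $T_1^u(T_0^u)^{-1}$ has simple real eigenvalues. Its eigenvectors, scaled to sum to one, form a matrix $M_u$ close to $M$.

Let $D_y^u=M_u^{-1}T_y^u(M_u^{-1})'$. Both matrices are symmetric, and $D_1^u$ equals $D_0^u$ premultiplied by the diagonal matrix of those distinct eigenvalues. Both must therefore be diagonal. By continuity, $M_u$ and the diagonals of $D_y^u$ are positive. So the tables $T_y^u$ also come from an independence model.

Modify that model so that, with probability $u$, the second proxy copies the first. Because $T_y^u\mathbf 1=T_y\mathbf 1$, the resulting tables are

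$$(1-u)T_y^u+u\operatorname{diag}(T_y^u\mathbf 1)=T_y.$$

The modified model thus reproduces the data. It satisfies $Cov(f(Z_1),f(Z_2)\mid X^*)=u\,Var(f(Z_1)\mid X^*)$, so the calculation in Part 1 gives $\beta^2=B(u)$. As $u$ ranges over $[0,\rho]$, this covers the interval. ∎
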